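# Unbiased Estimation under Treatment Dependent Interference without a Neighbourhood Superset

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment creates network ties, an experiment does not reveal the ties that its control units would have formed. Shankar, Sinha and Fiterau [2025] showed that the global treatment effect can still be estimated without bias if a superset of every neighbourhood is known. We replace the superset by an arbitrary known family of possible neighbourhoods. We assume a Bernoulli(p) design, edges that depend on the treatment of their source, neighbourhoods of size at most d, and bounded outcomes with heterogeneous interactions of order at most β.

For every family we construct an unbiased single-experiment estimator. Its worst-case variance for a unit's effect is the smallest possible among all unbiased estimators, up to a factor depending only on d, β and p. This variance stays bounded as the population grows exactly when the family avoids large pairs of sunflowers. In particular, the neighbours need not be known: their number modulo β+1 suffices, and for d > β no message with fewer than β+1 values does. On sparse networks with only a common list of possible degrees known, the minimax squared error is of order 1/n if these degrees are more than β apart, and of order 1 otherwise.

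## 1 INTRODUCTION

A randomized trial is often run to decide whether a programme should be given to everyone. If units influence each other, the answer depends on the network that would exist after a full rollout, and this may differ from the network seen in the trial. Offering savings accounts to households, for instance, changes their informal financial ties [Prina, 2015, Comola and Prina, 2021].

Shankar et al. [2025] study this problem when each edge depends on the treatment of its source. Their main theorem (Theorem A.1, with linear case Proposition 5.1) gives an unbiased estimator when the analyst knows a set $\mathcal M_i$ containing every possible neighbour of unit $i$. The estimator uses all of $\mathcal M_i$ as instruments and ignores the observed edges. If a new tie could come from anywhere, the only valid superset is the whole population. The variance can then grow with the population size.

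We ask what has to be known about the network, and what each kind of knowledge is worth.

**Contribution.** We keep the design, edge model and outcome model of that theorem, and bound outcomes when discussing variance. The prior knowledge is any family $\mathcal H_i$ of possible neighbourhoods.

1. We give an unbiased estimator for every $\mathcal H_i$. It includes the superset estimator as a special case. For fixed $d,\beta,p$, its worst-case unit-level variance is within a constant factor of the best unbiased estimator, including nonlinear ones that use all the data (Theorem 5.1).
2. We give a combinatorial condition that is necessary and sufficient for this variance to be bounded (Theorem 5.3). The same quantity gives a lower bound for biased estimators (Theorem 5.4).
3. We deduce a root-$n$ versus inconsistency dichotomy for degree information on sparse networks, and the length of the shortest sufficient message (Corollaries 6.1 and 6.2).

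## 2 RELATED WORK

**Fixed Networks.** Linear unbiased estimators under additive interference were studied by Sussman and Airoldi [2017]. Cortez-Rodriguez et al. [2023] treated interactions of order β, and Shankar et al. [2024] allowed a superset in place of the true neighbourhood. Yu et al. [2022] and Cortez et al. [2022] avoid the network by using baseline or repeated outcome measurements. Kandiros et al. [2026] and Karwa and Airoldi [2026] give minimax bounds for a fixed, known network.

**Treatment Dependent Networks.** Comola and Prina [2021] and Gao [2024] use regression models whose coefficients are shared across units. Besides Shankar et al. [2025], the closest work is Wang et al. [2024]. They obtain an unbiased, consistent and asymptotically normal estimator from known "anchor" edges. Their outcome is linear in one exposure with known edge weights, so the effect of an anchor determines the effect of every hidden edge. We let every edge have its own unknown effect.

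Table 1: Single-experiment unbiased estimators for treatment dependent networks.

| | Prior knowledge | Edge-specific effects | Order | Optimality result |
|---|---|---|---|---|
| Wang et al. [2024] | anchor edges | × | 1 | × |
| Shankar et al. [2025], Thm. A.1 | superset | ✓ | β | × |
| Theorem 5.1 | any family | ✓ | β | ✓ (unit level, fixed $d,\beta,p$) |

**Tools.** Our weights invert binomial thinning with the alternating series of Good and Toulmin [1956]. Each least-norm problem in Section 5.1 defines a Riesz representer, as in Harshaw et al. [2022]. Theorem 5.3 uses the hitting-set argument from the sunflower lemma of Erdős and Rado [1960]. A count, or its residue, is a classical check against one-sided errors in coding theory [Berger, 1961, Bose and Lin, 1985].

## 3 NOTATION

There are $n$ units. We identify an assignment $z\in\{0,1\}^n$ with its set of treated units. Write $z_S=\prod_{j\in S}z_j$ and $e_S(z)=\prod_{j\in S}(1-z_j)$. Let $\{Z|_S=0\}$ be the event that all of $S$ is in control. The indicator $A_{ij}$ records an edge from $j$ to $i$.

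**Design.** The $Z_j$ are independent Bernoulli($p$), with $0<p<1$ and $q=1-p$. **(B1)**

**Edges.** $A_{ij}(z)=A_{ij}(z_j)$ and $A_{ii}=1$. **(B2)**

Let $N_i=\{j:A_{ij}(1)=1\}$ be the neighbourhood under full treatment. The realized network reveals its treated part $T_i=N_i\cap Z$.

**Outcomes.** For some $\beta\ge1$ and unknown coefficients, $|Y_i(z)|\le 1$ and

$$Y_i(z)=\sum_{|S|\le\beta}c_{i,S}\prod_{j\in S}A_{ij}(z_j)z_j=\sum_{S\subseteq N_i,\ |S|\le\beta}c_{i,S}\,z_S. \tag{B3}$$

**Prior Knowledge.** $N_i\in\mathcal H_i$, where $\mathcal H_i$ is a known family of sets that contain $i$ and have size at most $d$. **(B4)**

The superset assumption is the case $\mathcal H_i=\{N:i\in N\subseteq\mathcal M_i\}$. Since $d=n$ is allowed, B4 can also express complete ignorance.

An *instance* is any choice of edge functions and outcomes satisfying B2–B4. An *estimator* is any function of $Z$, the whole realized network and all observed outcomes. The targets are

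$$\tau_i=Y_i(\vec 1)-Y_i(\vec 0),\qquad \tau=\frac1n\sum_i\tau_i .$$

Instances are fixed. Unbiasedness for random instances that are independent of $Z$ follows by conditioning. Constants $c,C>0$ depend only on β and $p$.

## 4 CHALLENGE AND FORMULATION

**One hidden edge.** Let $\beta=1$. Suppose $N_i$ is either $\{i\}$ or $\{i,j\}$ for an unknown $j$, whose edge appears only if $j$ is treated. Let $Y_i\,w(Z,T_i)$ be unbiased for $\tau_i$, and put $g(Z)=w(Z,\{i\}\cap Z)$.

A constant outcome with $N_i=\{i\}$ forces $\mathbb E g=0$. The outcome $1-z_j$ with $N_i=\{i,j\}$ has effect $-1$ and is nonzero only when the edge is invisible. It forces $\mathbb E[g(1-Z_j)]=-1$. So $g$ has covariance one with each of $n-1$ independent treatments, and Bessel's inequality gives $\mathbb Eg^2\ge (n-1)/(pq)$. Sparsity and a fully observed realized network do not prevent this.

**Known degree.** If $|N_i|$ is known, the linear weight for the true neighbourhood can be computed without knowing its members:

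$$\sum_{j\in N_i}\Big(\frac{Z_j}{p}-\frac{1-Z_j}{q}\Big)=\frac{|T_i|/p-|N_i|}{q}.$$

So a small superset is not necessary. What matters is whether the possible neighbourhoods can be confused in a way that changes their size.

**General formulation.** The functions $e_S$ with $S\subseteq N_i$ and $|S|\le\beta$ span the outcomes in B3, and $e_S(\vec1)-e_S(\vec0)=-\mathbb I[S\ne\emptyset]$. Hence $Y_iw$ is unbiased exactly when, for every $N_i\in\mathcal H_i$ and all such $S$,

$$\mathbb E\big[w\ \big|\ Z|_S=0\big]=\phi(|S|),\qquad \phi(0)=0,\quad \phi(k)=-q^{-k}\ \ (k\ge1). \tag{1}$$

On the event $\{Z|_S=0\}$, the set $T_i$ is determined by $Z$ and the *core* $B=N_i\setminus S$. We therefore group the equations (1) by their core. The analyst does not observe the core, so a single weight has to solve all the groups at once.

## 5 ESTIMATION

We first solve the equations for one core, and then combine the solutions into a weight computable from the data. Proofs are in Appendix A.

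### 5.1 ONE CORE

Define the *link* of $B$ by

$$\mathcal L_i(B)=\{S:\ S\cap B=\emptyset,\ |S|\le\beta,\ B\cup S\in\mathcal H_i\}.$$

Put $\psi_j=1-Z_j/p$ and $\psi_R=\prod_{j\in R}\psi_j$. The $\psi_R$ form an orthogonal basis for functions of $Z$, with

$$\mathbb E\psi_R^2=(q/p)^{|R|},\qquad \mathbb E[\psi_R\mid Z|_S=0]=\mathbb I[R\subseteq S].$$

A *profile* is an array $\gamma_i(B,R)$ indexed by disjoint sets $B,R$ with $|R|\le\beta$. It is *admissible* if

$$\sum_{R\subseteq S}\gamma_i(B,R)=\phi(|S|)\qquad\text{for all }B\text{ and all }S\in\mathcal L_i(B). \tag{2}$$

Admissible profiles always exist: $(-1)^{|R|}-(p/q)^{|R|}$ is one, by the binomial theorem.

The *cost* of a profile at $B$ is $\sum_R(q/p)^{|R|}\gamma_i(B,R)^2$. Let $v_i(B)$ be the least cost subject to (2), and set

$$v_i=\max_B v_i(B).$$

Expanding a function $g(Z)$ in the basis $\psi_R$ shows that

$$v_i(B)=\min\big\{\mathbb Eg^2:\ \mathbb E[g\,e_S]=-\mathbb I[S\ne\emptyset]\ \text{ for all }S\in\mathcal L_i(B)\big\}. \tag{3}$$

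### 5.2 THE ESTIMATOR

Given admissible profiles, define

$$w_i=\sum_{B\subseteq T_i}\ \sum_{R}\gamma_i(B,R)\;p^{-|B|}\Big(-\frac qp\Big)^{|T_i\setminus(B\cup R)|}\psi_R,\qquad \hat\tau=\frac1n\sum_iY_iw_i. \tag{4}$$

The observed edges thus select which treatments serve as instruments. Only the $2^{|T_i|}$ cores inside $T_i$ have to be solved.

Let $J_i$ be the union of $N_i$ and all sets $R$ with $\gamma_i(B,R)\neq0$ for some $B\subseteq N_i$. The *overlap* of an instance is $r=\max_j\#\{i:j\in J_i\}$.

**Theorem 5.1.** *Assume B1–B4.*

*(a) For any admissible profiles, $\mathbb E[Y_iw_i]=\tau_i$ on every instance. Hence $\hat\tau$ is unbiased.*

*(b) If $\gamma_i$ has cost at most $u_i$ at every core, then*

$$\mathbb E[(Y_iw_i)^2]\le(4/p)^d\,u_i,\qquad \operatorname{Var}(\hat\tau)\le(4/p)^d\,\frac r{n^2}\sum_iu_i .$$

*The least-cost profile achieves $u_i=v_i$.*

*(c) Let $I$ be any set of units. Every estimator that is unbiased for $\sum_{i\in I}\tau_i$ on all instances has variance at least $c\sum_{i\in I}v_i$ on some instance.*

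With $I=\{i\}$, the optimal worst-case variance for $\tau_i$ lies between $cv_i$ and $(4/p)^dv_i$, for every family $\mathcal H_i$. With $I=[n]$, no unbiased estimator of τ has worst-case variance below $cn^{-2}\sum_iv_i$.

*Remark 5.2.* Under the superset assumption, take $\gamma_i(B,R)=(-1)^{|R|}-(p/q)^{|R|}$ for $R\subseteq\mathcal M_i\setminus B$, and zero otherwise. For each $R$, the remaining sum over $B\subseteq T_i\setminus R$ in (4) equals $(1/p-q/p)^{|T_i\setminus R|}=1$. Therefore

$$w_i=\sum_{R\subseteq\mathcal M_i,\ |R|\le\beta}\Big(\prod_{j\in R}\frac{Z_j-p}{p}-\prod_{j\in R}\frac{p-Z_j}{q}\Big).$$

This is the weight in Theorem A.1 of Shankar et al. [2025]. The proof of part (a) does not use boundedness, so it contains their theorem.

### 5.3 WHEN THE VARIANCE IS BOUNDED

A *$k$-fold ambiguity* in $\mathcal H_i$ consists of a core $B$, two sizes $0\le a<b\le\beta$, and two lists of members of $\mathcal L_i(B)$:

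- pairwise disjoint sets $P_1,\dots,P_k$ of size $a$, all empty if $a=0$;
- pairwise disjoint sets $Q_1,\dots,Q_k$ of size $b$.

In other words, $\mathcal H_i$ contains two sunflowers with the same kernel and different petal sizes. Let $s_i$ be the largest such $k$, or zero if there is none. For $\beta=1$, it is the largest number of ways to add one unit to a member of $\mathcal H_i$ and obtain another member.

**Theorem 5.3.** *Assume B1–B4. Then*

$$\frac{p^2}{4}\,s_i\ \le\ v_i\ \le\ C(1+s_i)^\beta .$$

*The upper bound is attained by a profile with at most $C(1+s_i)^\beta$ nonzero entries per core. Moreover, a weight depending on $T_i$ alone can be unbiased if and only if $s_i=0$.*

For fixed $d,\beta,p$, a unit's effect can therefore be estimated without bias and with variance bounded in $n$ **if and only if $s_i$ is bounded**. In the linear model, the optimal variance is of order $1+s_i$.

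Allowing bias does not remove the obstruction.

**Theorem 5.4.** *Assume B1–B4, and suppose $s_i\ge k\ge1$ for at least half of the units. Then every estimator of τ has mean squared error at least $ck/n$ on some instance.*

### 5.4 EDGES THAT DEPEND ON BOTH ENDPOINTS

The upper bounds extend to edges $A_{ij}(z_i,z_j)$, with outcomes given by the first expression in B3. For $a\in\{0,1\}$, suppose that

$$N_i^a=\{j\ne i:A_{ij}(a,1)=1\}$$

lies in a known family $\mathcal H_i^a$ of sets of size at most $d$. Let $s_i^a$ be its ambiguity number.

**Proposition 5.5.** *In this model, under B1, there is an unbiased estimator of $\tau_i$ with second moment at most $C(4/p)^d(1+s_i^0+s_i^1)^\beta$.*

## 6 APPLICATIONS

### 6.1 DEGREE INFORMATION ONLY

Suppose nothing is known about who the neighbours are, so that $\mathcal H_i=\{N\ni i:|N|\in D_i\}$ for a known nonempty $D_i\subseteq\{1,\dots,d\}$. For example, a programme may provide a known number of mentors at full rollout. Call $D_i$ *separated* if any two of its elements differ by more than β.

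For separated $D_i$, let $F_i(k)=\phi(m-k)$ if some $m\in D_i$ satisfies $0\le m-k\le\beta$, and let $F_i(k)=0$ otherwise. Such an $m$ is unique. The profile with $\gamma_i(B,\emptyset)=F_i(|B|)$ and no other entries is admissible, and gives

$$w_i=\sum_{k=0}^{|T_i|}\binom{|T_i|}{k}F_i(k)\,p^{-k}\Big(-\frac qp\Big)^{|T_i|-k}. \tag{5}$$

Let $o_j=\#\{i:j\in N_i\}$. Let $\Theta_\Lambda$ be the class of *sparse* instances, those with $\sum_jo_j^2\le\Lambda n$.

**Corollary 6.1.** *Assume B1–B4 with these families, and fix $d,\beta,p$. For every sufficiently large fixed Λ, the following hold as $n\to\infty$.*

*(a) If every $D_i$ is separated, the minimax mean squared error for τ over $\Theta_\Lambda$ is of order $1/n$. The unbiased weights (5) attain this order.*

*(b) If all $D_i$ equal a common set that is not separated, the minimax mean squared error over $\Theta_\Lambda$ is of order 1.*

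In case (a) the only valid superset is $[n]$. For $\beta=1$ and $Y_i\equiv1$, the superset estimator then has variance $n/(pq)$, while ours has variance $O(1/n)$.

### 6.2 THE SHORTEST MESSAGE

Suppose the analyst knows $|N_i|\le d$ and is told a label $\ell(N_i)$, where the function ℓ is agreed in advance and may depend on $n$.

**Corollary 6.2.** *Assume B1–B3, and fix $\beta$, $p$ and $d\ge\beta+1$. The label $|N_i|\bmod(\beta+1)$ permits unbiased estimation of $\tau_i$ with variance bounded in $n$. With at most β labels, however chosen, the worst-case variance of every unbiased estimator of $\tau_i$ tends to infinity with $n$.*

In the linear model one bit is enough. Taking $F_i(k)=0$ when $k$ has the parity of $|N_i|$, and $F_i(k)=-1/q$ otherwise, turns (5) into

$$w_i=\frac{(-1)^{|N_i|}(1-2/p)^{|T_i|}-1}{2q}.$$

As a check, let $p=1/2$ and $|N_i|=2$. The weight equals $0,-4,8$ when $|T_i|=0,1,2$. So $\mathbb Ew_i=0$ and $\mathbb E[w_iZ_j]=1$ for both neighbours, as required.

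### 6.3 OTHER KINDS OF KNOWLEDGE

**A group at an unknown location.** Let $\beta=1$. Suppose $N_i\setminus\{i\}$ is a nonempty connected set in a known graph of maximum degree $h$. The size and location of this set are unknown. A unit that can be added must be adjacent to the set, so $s_i\le dh$. The unit-level variance is bounded in $n$, although the smallest superset is the whole population.

**Conserved edges.** Suppose only that $N_i$ contains a known set $\mathcal M_i^c\ni i$ with $|\mathcal M_i^c|<d$. Then $s_i\ge n-d$. For fixed $d$, Theorem 5.4 rules out uniformly consistent estimation. So the anchor method of Wang et al. [2024] and the conserved-edge method of Shankar et al. [2025] do need their additional restrictions on edge effects.

## 7 CONCLUSION

For source-driven edges and bounded low-order outcomes under a Bernoulli design, a small neighbourhood superset is only one of many sufficient kinds of prior knowledge. With bounded neighbourhood size, we determined the optimal unit-level variance of unbiased estimation for every family of possible neighbourhoods, up to a constant factor. It is bounded exactly when the ambiguity number is bounded.

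The factor $(4/p)^d$ is not claimed to be optimal, and it can be large. The general bounds for the population average also differ by the overlap $r$, although they match in Corollary 6.1. The family $\mathcal H_i$ must be correctly specified. Other designs, and edges that depend on third parties, remain open.

## References

J. M. Berger. A note on error detection codes for asymmetric channels. *Information and Control*, 4, 1961.

B. Bose and D. J. Lin. Systematic unidirectional error-detecting codes. *IEEE Transactions on Computers*, C-34, 1985.

M. Comola and S. Prina. Treatment effect accounting for network changes. *Review of Economics and Statistics*, 103, 2021.

M. Cortez, M. Eichhorn, and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*, 2022.

M. Cortez-Rodriguez, M. Eichhorn, and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 11, 2023.

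P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

M. Gao. Endogenous interference in randomized experiments. arXiv:2412.02183, 2024.

I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.

C. Harshaw, F. Sävje, and Y. Wang. A design-based Riesz representation framework for randomized experiments. arXiv:2210.08698, 2022.

V. Kandiros, C. Harshaw, and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. Prina. Banking the poor via savings accounts: Evidence from a field experiment. *Journal of Development Economics*, 115, 2015.

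S. Shankar, R. Sinha, Y. Chandak, S. Mitra, and M. Fiterau. A/B testing under interference with partial network information. *AISTATS*, 2024.

S. Shankar, R. Sinha, and M. Fiterau. Experimentation under treatment dependent network interference. *UAI*, 2025.

D. L. Sussman and E. M. Airoldi. Elements of estimation theory for causal effects in the presence of network interference. arXiv:1702.03578, 2017.

W. Wang, E. Bakhitov, and D. Coey. Experimentation on endogenous graphs. arXiv:2410.09267, 2024.

C. L. Yu, E. Airoldi, C. Borgs, and J. Chayes. Estimating the total treatment effect in randomized experiments with unknown network structure. *PNAS*, 119, 2022.

## A PROOFS

We omit the index $i$ when only one unit is involved. In all lower bounds we fix the control network $(A_{ij}(0))$, and it may be disclosed to the analyst. The data are then equivalent to $Z$ and the *records* $O_i=(T_i,Y_i)$. Auxiliary randomization of an estimator can be averaged out, by Jensen's inequality.

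### A.1 UNBIASEDNESS AND VARIANCE

**Lemma A.1.** *For any profile, any true neighbourhood $N$ and any $S\subseteq N$, the weight (4) satisfies*

$$\mathbb E[w\mid Z|_S=0]=\sum_{R\subseteq S,\ |R|\le\beta}\gamma(N\setminus S,R).$$

*If the cost is at most $u$ at every core, then $\mathbb Ew^2\le(4/p)^{|N|}u$.*

*Proof.* For $B\subseteq N$, we have $B\subseteq T$ exactly when $Z_B=1$. Also $\psi_j$ equals $-q/p$ if $Z_j=1$ and equals 1 otherwise. So (4) can be written as

$$w=\sum_{B\subseteq N}X_B,\qquad X_B=\frac{Z_B}{p^{|B|}}\sum_R\gamma(B,R)\,\psi_{(N\setminus B)\cup R}.$$

Each term is a product over distinct coordinates. Given $Z|_S=0$, a factor $Z_j/p$ has mean $\mathbb I[j\notin S]$, and a factor $\psi_j$ has mean $\mathbb I[j\in S]$. The term $(B,R)$ therefore survives exactly when $B\cap S=\emptyset$ and $(N\setminus B)\cup R\subseteq S$. This says that $B=N\setminus S$ and $R\subseteq S$, which proves the identity.

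For the bound, let $m=|N\setminus B|$. Split $R=R_0\cup R_1$ with $R_0\cap N=\emptyset$ and $R_1\subseteq N\setminus B$. By independence and orthogonality,

$$\mathbb EX_B^2=p^{-|B|}(q/p)^m\sum_{R_0}(q/p)^{|R_0|}\Big(\sum_{R_1}\gamma(B,R_0\cup R_1)\Big)^2 .$$

Since $\sum_{R_1\subseteq N\setminus B}(p/q)^{|R_1|}=q^{-m}$, Cauchy–Schwarz gives

$$\mathbb EX_B^2\le p^{-|B|}(q/p)^mq^{-m}u=p^{-|N|}u.$$

The triangle inequality over the $2^{|N|}$ sets $B$ finishes the proof. □

**Proof of Theorem 5.1(a) and (b).** If $S\subseteq N_i$ and $|S|\le\beta$, then $S\in\mathcal L_i(N_i\setminus S)$. Lemma A.1 and (2) give (1), which proves (a). The first bound in (b) follows from Lemma A.1 and $|Y_i|\le1$.

The variable $Y_iw_i$ depends only on the treatments in $J_i$. Expand it in the basis $\psi_R$. For each nonempty $R$, at most $r$ units have a nonzero coefficient. Applying Cauchy–Schwarz to each coefficient gives

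$$\operatorname{Var}\Big(\sum_iY_iw_i\Big)\le r\sum_i\operatorname{Var}(Y_iw_i). \qquad\square$$

### A.2 OPTIMALITY AMONG UNBIASED ESTIMATORS

A core need not itself belong to $\mathcal H_i$. An estimator is then evaluated at that core only on the events $\{Z|_S=0\}$ with $S$ in the link. The next two lemmas show that a suitable mixture of these events loses only a constant factor.

**Lemma A.2.** *Let $\mathcal L$ be a nonempty family of sets of size at most $\beta\ge0$, let $U=\bigcup_{S\in\mathcal L}\{Z|_S=0\}$, and let $\alpha\ge1$. There is a probability vector λ on $\mathcal L$ such that $\rho=\sum_S\lambda_Se_S$ satisfies*

$$\mathbb E[\rho^{-\alpha}\,\mathbb I_U]\le C_{\beta,\alpha},$$

*where $C_{\beta,\alpha}$ depends only on $\beta,\alpha,p$.*

*Proof.* We use induction on β, for all α at once. If $\emptyset\in\mathcal L$, put all the mass there. This covers $\beta=0$.

Otherwise let $S_1,\dots,S_k$ be a maximal pairwise disjoint subfamily, with union $X$. Then $|X|\le\beta k$, and $X$ meets every member of $\mathcal L$. For $j\in X$, apply the induction hypothesis with exponent $2\alpha$ to $\{S\setminus\{j\}:j\in S\in\mathcal L\}$. Call the resulting function and event $\rho_j$ and $U_j$. Set

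$$\rho=\frac1{2k}\sum_{l=1}^ke_{S_l}+\frac1{2|X|}\sum_{j\in X}(1-Z_j)\rho_j .$$

This is a convex combination of the $e_S$ with $S\in\mathcal L$.

Let $G$ be the event $\sum_le_{S_l}<kq^\beta/2$. The summands are independent indicators with means at least $q^\beta$, so the Chernoff bound gives $\mathbb P(G)\le e^{-kq^\beta/8}$. Outside $G$ we have $\rho\ge q^\beta/4$. On $U$, some $j\in X$ has $Z_j=0$ with $U_j$ occurring, and then $\rho\ge\rho_j/(2\beta k)$. Cauchy–Schwarz now gives

$$\mathbb E[\rho^{-\alpha}\mathbb I_U]\le(4q^{-\beta})^\alpha+\beta k\,(2\beta k)^\alpha\,C_{\beta-1,2\alpha}^{1/2}\,e^{-kq^\beta/16}.$$

The right side is bounded uniformly in $k$. □

**Lemma A.3.** *Take ρ from Lemma A.2 with $\mathcal L=\mathcal L_i(B)\neq\emptyset$ and $\alpha=2$. Every $g$ satisfying the constraints in (3) has $\mathbb E[\rho g^2]\ge c\,v_i(B)$.*

*Proof.* The minimizer $g^*$ in (3) lies in the span of the $e_S$, and $g-g^*$ is orthogonal to this span. Thus $g^*$ has degree at most β, vanishes outside $U$, and satisfies $\mathbb E[gg^*]=\mathbb E[(g^*)^2]=v_i(B)$.

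Hypercontractivity [O'Donnell, 2014, Chapter 10] states that $\|h\|_4\le C\|h\|_2$ for every polynomial $h$ of degree at most β in independent Bernoulli($p$) variables. By Hölder's inequality,

$$v_i(B)\le\big(\mathbb E[\rho g^2]\big)^{1/2}\,\|g^*\|_4\,\big(\mathbb E[\rho^{-2}\mathbb I_U]\big)^{1/4}\le C\big(\mathbb E[\rho g^2]\big)^{1/2}v_i(B)^{1/2}. \qquad\square$$

**Lemma A.4.** *Fix any neighbourhoods. Every estimator of $\sum_{i\in I}\tau_i$ has worst-case mean squared error at least $|I|$ over outcomes satisfying B3.*

*Proof.* Let $Y_i(z)=\xi_{i,z_i}$, where the $\xi_{i,0},\xi_{i,1}$ are independent uniform signs. One sign per unit is unobserved, so the posterior variance of the target is $|I|$. □

**Proof of Theorem 5.1(c).** Let $W$ be unbiased for $\sum_{i\in I}\tau_i$, with worst-case variance $V$.

*The prior.* For $i\in I$, choose $B_i$ with $v_i(B_i)=v_i$. Its link is nonempty, because $v_i>0$: for any $N\in\mathcal H_i$, the link of $N\setminus\{i\}$ contains $\{i\}$. Take $\lambda_i,\rho_i,U_i$ as in Lemma A.3. Independently for each $i\in I$, draw $S\sim\lambda_i$ and $\xi\sim\text{Bernoulli}(1/2)$, and set

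$$N_i=B_i\cup S,\qquad Y_i=\xi e_S.$$

Keep the other units fixed.

*Reduction to (3).* Let $f_i(z,o)$ be the mean of $W$ at assignment $z$ when $O_i=o$ and the other units are drawn from this prior. Define

$$g_i(z)=f_i\big(z,(B_i\cap z,1)\big)-f_i\big(z,(B_i\cap z,0)\big)$$

on $U_i$, and $g_i=0$ elsewhere.

Fix any $S\in\mathcal L_i(B_i)$ and let $N_i=B_i\cup S$. Compare the outcomes $Y_i=e_S$ and $Y_i=0$. The two records differ only when $Z|_S=0$, and in that case $T_i=B_i\cap Z$. Subtracting the two unbiasedness equations, averaged over the other units, gives

$$\mathbb E[g_ie_S]=-\mathbb I[S\ne\emptyset].$$

So $g_i$ satisfies the constraints in (3).

*The variance.* Given $Z$, the records are independent. The event $T_i=B_i\cap Z$ has conditional probability $\rho_i(Z)$, and on it $Y_i$ is a fair bit. Projecting $W$ onto the individual records gives

$$\operatorname{Var}(W\mid Z)\ge\sum_{i\in I}\operatorname{Var}\big(f_i(Z,O_i)\mid Z\big)\ge\frac14\sum_{i\in I}\rho_ig_i^2 .$$

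By Lemma A.3, the variance of $W$ under the prior and the design together is at least $c\sum_{i\in I}v_i$. By unbiasedness it is at most $V+|I|/4$, since the $\tau_i\in\{0,-1\}$ are independent. Lemma A.4 gives $|I|\le V$. Hence $\frac54V\ge c\sum_{i\in I}v_i$. □

### A.3 THE AMBIGUITY NUMBER

Given a $k$-fold ambiguity, put

$$\rho_P=\frac1k\sum_le_{P_l},\qquad\rho_Q=\frac1k\sum_le_{Q_l},\qquad\Delta=q^{-a}\rho_P-q^{-b}\rho_Q .$$

By disjointness, $q^{-a}\rho_P$ and $q^{-b}\rho_Q$ each have mean one and variance at most $q^{-b}/k$. Therefore

$$\mathbb E\Delta^2\le 4q^{-b}/k. \tag{6}$$

We also have $\phi(a)-\phi(b)\ge pq^{-b}\ge p$.

**Proof of Theorem 5.3.** *Lower bound.* Any $g$ feasible in (3) at the core of the ambiguity has $\mathbb E[g\Delta]=\phi(a)-\phi(b)$. Cauchy–Schwarz and (6) give $\mathbb Eg^2\ge p^2k/4$.

*Upper bound.* Fix $B$. For $K$ disjoint from $B$ and $0\le a\le\beta-|K|$, let $\mathcal L_{K,a}$ consist of the members of $\mathcal L(B\cup K)$ of size $a$. Call $a\ge1$ *rich at $K$* if $\mathcal L_{K,a}$ contains $s+1$ pairwise disjoint sets. Call $0$ rich if $\mathcal L_{K,0}$ is nonempty.

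Two rich sizes would give an $(s+1)$-fold ambiguity, so at most one size is rich. Denote it by $a(K)$, with $a(K)=0$ if there is none.

For every non-rich $a\ge1$, choose a maximal disjoint subfamily of $\mathcal L_{K,a}$. Let $H(K)$ be the union of all the chosen sets. Then $|H(K)|\le\beta^2s$, and $H(K)$ meets every member of every non-rich $\mathcal L_{K,a}$ with $a\geq1$.

For $S$ disjoint from $B$ with $|S|\le\beta$, start from $K=\emptyset$ and repeatedly replace $K$ by $K\cup(S\cap H(K))$. Call the final set $K(S)$, and define

$$\Phi(S)=\phi\big(|K(S)|+a(K(S))\big),\qquad\gamma(B,R)=\sum_{S\subseteq R}(-1)^{|R\setminus S|}\Phi(S).$$

Suppose $S\in\mathcal L(B)$, and let $P=S\setminus K(S)$. Then $P\in\mathcal L_{K(S),|P|}$ and $P$ misses $H(K(S))$. So $|P|$ is rich at $K(S)$, and $\Phi(S)=\phi(|S|)$. Möbius inversion now gives (2). Also $|\gamma(B,R)|\le2^\beta q^{-\beta}$.

It remains to count the nonzero entries. Call a set *reachable* if its elements can be listed so that each lies in $H(K)$ for some subset $K$ of its predecessors. There are at most $(1+2^\beta\beta^2s)^\beta$ reachable sets of size at most β.

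Given $R$, let $\bar R$ be a maximal reachable subset. By maximality, $R\cap H(K)\subseteq\bar R$ for every $K\subseteq\bar R$. So for $S\subseteq R$, the set $K(S)$ depends only on $S\cap\bar R$. If $\bar R\ne R$, the alternating sum defining $\gamma(B,R)$ cancels. Only reachable sets contribute, which bounds both the number of entries and the cost by $C(1+s)^\beta$.

*Weights depending on $T$ alone.* If $s=0$, all members of a given link have the same size. We can then satisfy (2) using only $\gamma(B,\emptyset)$, and (4) depends only on $T$.

Conversely, suppose $w(T)$ is unbiased. For every $S\in\mathcal L(B)$, equation (1) reads $\mathbb E[w(B\cap Z)]=\phi(|S|)$. The left side does not depend on $S$, and φ is injective. Hence $s=0$. □

**Proof of Theorem 5.4.** Choose a $k$-fold ambiguity for each unit in a set of at least $n/2$ units. Give the remaining units fixed neighbourhoods and zero outcomes.

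For $0\le\theta\le q^\beta$, draw the chosen units independently as follows. Pick the $P$-list or the $Q$-list with equal probability, and pick $S$ uniformly from that list. Set $N_i=B\cup S$ and $Y_i=\xi e_S$, where $\xi\in\{-1,1\}$. The mean of ξ is $\theta q^{-a}$ for the $P$-list and $-\theta q^{-b}$ for the $Q$-list. Let $\mathbb P_\theta$ be the resulting law of the data.

Given $Z$, the probabilities of records with $Y_i=0$ do not depend on θ. The other two records are $(B\cap Z,y)$ for $y=\pm1$, with probabilities $(\rho_P+\rho_Q+y\theta\Delta)/4$. The conditional $\chi^2$ divergence of this unit's record from its law at $\theta=0$ is therefore

$$\frac{\theta^2\Delta^2}{2(\rho_P+\rho_Q)},$$

with $0/0=0$.

On the event $\rho_P+\rho_Q\ge q^\beta/2$ we use (6). The complementary event implies $q^{-b}\rho_Q<1/2$, so it has probability at most $4q^{-\beta}/k$ by Chebyshev's inequality. On it, the bound $|\Delta|\le q^{-\beta}(\rho_P+\rho_Q)$ gives $\Delta^2/(\rho_P+\rho_Q)\le q^{-\beta}/2$. Altogether,

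$$\mathbb E\frac{\Delta^2}{\rho_P+\rho_Q}\le\frac{10q^{-2\beta}}k .$$

Conditional independence and $\mathrm{KL}\le\chi^2$ now give $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le5n\theta^2q^{-2\beta}/k$.

Take $\theta=q^\beta\sqrt{k/(10n)}$, which is allowed because $k\le n$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\le1/2$.

Each chosen unit has $\mathbb E_\theta\tau_i=\theta(\phi(a)-\phi(b))/2$. So the prior means $m_0,m_\theta$ of τ differ by some $\delta\ge p\theta/4$. For any estimator $W$,

$$\mathbb E_0(W-m_0)^2+\mathbb E_\theta(W-m_\theta)^2\ge\frac{\delta^2}2(1-\mathrm{TV})\ge\frac{\delta^2}4 .$$

Under either prior, $\operatorname{Var}(\tau)\le1/n$. Use $(W-m)^2\le2(W-\tau)^2+2(\tau-m)^2$. The mean squared error averaged over the two priors is then at least

$$\frac{\delta^2}{16}-\frac1n\ \ge\ \frac{p^2q^{2\beta}k}{2560\,n}-\frac1n. \tag{7}$$

By Lemma A.4, the worst-case error is also at least $1/n$. Adding the two bounds proves the theorem. □

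### A.4 EXTENSION AND COROLLARIES

**Proof of Proposition 5.5.** Given $Z_i=a$, the outcome is a polynomial of degree at most β in the treatments of $N_i^a$, and $N_i^a\cap Z$ is observed.

Construct $w^1$ and $w^0$ by (4) on the population $[n]\setminus\{i\}$. Use the families $\mathcal H_i^1$ and $\mathcal H_i^0$, and replace φ by $\phi^1(k)=\mathbb I[k=0]$ and $\phi^0(k)=q^{-k}$ respectively. The upper bound in Theorem 5.3 uses only $|\phi|\le q^{-\beta}$ on $\{0,\dots,\beta\}$, so it applies to both.

For $S\subseteq N_i^a$ with $|S|\le\beta$, Lemma A.1 gives $\mathbb E[w^1e_S]=e_S(\vec1)$ when $a=1$, and $\mathbb E[w^0e_S]=e_S(\vec0)$ when $a=0$. Hence

$$Y_i\Big(\frac{Z_i}{p}w^1-\frac{1-Z_i}{q}w^0\Big)$$

is unbiased. Lemma A.1 gives the stated second moment. □

**Proof of Corollary 6.1.** (a) The profile behind (5) has cost at most $q^{-2\beta}$, and $Y_iw_i$ depends only on the treatments in $N_i$. At most $\sum_jo_j^2$ ordered pairs of units have intersecting neighbourhoods. Therefore

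$$\operatorname{Var}(\hat\tau)\le(4/p)^dq^{-2\beta}\Lambda/n.$$

For the lower bound, apply Lemma A.4 with $N_i=\{i,\dots,i+\min D_i-1\}$ modulo $n$. These instances lie in $\Theta_\Lambda$ once $\Lambda\ge d^2$.

(b) Let $m$ and $m+b$ be possible degrees, with $1\le b\le\beta$. For unit $i$, take the core $\{i,\dots,i+m-1\}$ modulo $n$ and $a=0$. Take $k=\lfloor(n-m)/b\rfloor$ disjoint sets $Q_l$ of size $b$ outside the core. For large $n$ we have $k\ge n/(2\beta)$. Use the priors of Theorem 5.4 for all units. By (7), the average error of every estimator is at least a constant $c_0>0$ for large $n$.

Under both priors, $o_j$ equals $m$ plus a sum of independent indicators with total mean at most $n/k\le2\beta$. So $\mathbb Eo_j^2\le C_0:=(d+2\beta)^2+2\beta$. By Markov's inequality, the prior mass outside $\Theta_\Lambda$ is at most $C_0/\Lambda$.

We may clip any estimator to $[-2,2]$, after which its loss is at most 16. Its worst-case error on $\Theta_\Lambda$ is then at least $c_0-16C_0/\Lambda$. This exceeds $c_0/2$ for large Λ. The estimator 0 has error at most 4, which gives the matching upper bound. □

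**Proof of Corollary 6.2.** A residue class modulo $\beta+1$ is separated, so (5) and Theorem 5.1 prove the first claim.

Now suppose there are at most β labels. Colour each $S\subseteq[n]\setminus\{i\}$ with $|S|\le\beta$ by $\ell(\{i\}\cup S)$. By the finite Ramsey theorem for hypergraphs, there is a set $X$ on whose subsets of size at most β the colour depends only on the size. Moreover $|X|\to\infty$ with $n$, uniformly over colourings.

Two of the $\beta+1$ sizes $0,\dots,\beta$ receive the same label. The family of neighbourhoods carrying this label has $s_i\ge\lfloor|X|/\beta\rfloor$, with core $\{i\}$. Restrict the estimator to instances with this label, keeping the other units fixed. Theorems 5.1(c) and 5.3 show that its worst-case variance is at least $c\lfloor|X|/\beta\rfloor$, which tends to infinity. □
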